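\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{remark}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bs}{\mathbf{s}}

\title{\bf A square-root law for outliers in general time series models}
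\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parametric location-scale time series models when an adversary replaces a fraction $\eps$ of the $n$ observations. Let $r(L)>0$ bound the average error made by computing the conditional location and scale from the last $L$ observations, with $r(L)=O(L^{-v})$ for some $v>1/2$. Under a quantitative identifiability condition, and with i.i.d.\ innovations normalized through the Cauchy score, we show that for small $\eps$ the minimax error in the least favourable model with this memory is of order
\[
n^{-1/2}+\inf_{L\ge1}\{\eps\sqrt L+r(L)\}.
\]
Outliers thus cost $\eps\sqrt{\log(1/\eps)}$ under exponential forgetting and $\eps^{2v/(2v+1)}$ under polynomial forgetting, and no estimator has bounded influence throughout such a class. The rate is attained by stopping quasi-likelihood ratios within blocks. The estimator uses the constants of the class but not $\eps$, and needs no moments, density or symmetry of the innovation. The lower bound holds in a single, specially constructed model with known Gaussian innovations. A linear autoregression of order $L$ with unknown innovation law already forces an error of order $\eps\sqrt{L/\log L}$. For smooth stationary models with exponential forgetting, such as identifiable ARMA-GARCH models with a fractional moment, we obtain asymptotic normality and Wald tests that withstand $o(\sqrt{n/\log n})$ arbitrary outliers.
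\end{abstract}

\section{Introduction}\label{sec.intro}

Many of the time series models used in economics, finance and engineering specify a conditional location and a conditional scale:
\begin{equation}\label{eq.model}
y_t=g(Y_{t-1},\theta_0)+\sigma(Y_{t-1},\theta_0)\eta_t,\qquad Y_{t-1}=(y_{t-1},y_{t-2},\dots).
\end{equation}
Here $g$ and $\sigma>0$ are known measurable functions, $\theta_0\in\Theta\subset\R^d$ is unknown, and the $\eta_t$ are i.i.d., each independent of $\cF_{t-1}=\sigma(y_s:s<t)$. The ARMA, GARCH and double autoregressive (DAR) models all have this form. Recorded series also contain gross errors. We call $(y_1^*,\dots,y_n^*)$ an \emph{$\eps$-contamination} of $(y_1,\dots,y_n)$ if the two differ in at most $\eps n$ places. The places and the new values may depend on the whole path and on additional randomness. Only $y^*$ is observed.

\citet{WQLT} seek a method for the whole class \eqref{eq.model} that tolerates heavy tails and outliers and has bounded influence. They propose the logistic quasi-maximum likelihood estimator (LQMLE), and prove its asymptotic normality for uncontaminated data with symmetric innovations of finite variance. The logistic score for location is bounded, but the score for scale is not. In the submodel $y_t=\sigma\eta_t$, the likelihood equation is $\sum_t(y_t/\sigma)\tanh(y_t/2\sigma)=n$, so one large outlier drives the estimate to the edge of the parameter space. A bounded score repairs this example. It does not repair \eqref{eq.model}, where one outlier enters $g$ and $\sigma$ at every later time. This leaves open how much robustness is possible in \eqref{eq.model} at all.

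For regular i.i.d.\ models the best error is of order $n^{-1/2}+\eps$ \citep{DL,CGR}. For time series, \citet{Kunsch} and \citet{MY} developed influence functions, and \citet{MRT} constructed bounded-influence estimators for dynamic location and scale models. \citet{MuY} and \citet{MPY} limit the propagation of outliers in GARCH and ARMA recursions. The latter paper proves limit theorems for clean data, evaluates the maximum bias numerically, and conjectures that its estimator is robust under general contamination. \citet{YS} obtain consistency by deleting a patch after each suspect observation, provided that the outliers have been excluded. Nonasymptotic bounds are available for Gaussian linear autoregressions \citep{BJKK,RT}; in \citet{RT} the outlier positions are independent of the data and the contamination term is of order $\sqrt\eps$, up to logarithms. \citet{Lecestre} estimates marginal laws of dependent data robustly, and \citet{AFP} fit time series by maximum mean discrepancy. We know of no matching upper and lower bounds for \eqref{eq.model}.

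The answer turns out to lie in a condition that is usually regarded as technical. To dispose of initial values, \citet[Assumption 8 and Remarks 2.1, 2.3]{WQLT} assume that $g$ and $\sigma$ forget the remote past exponentially fast, and they compare this with finite memory and with the polynomial rate of \citet{LM}. We show that the rate of forgetting determines the worst-case cost of outliers. If $r(L)$ is the error made by keeping only $L$ lags, that cost is
\begin{equation}\label{eq.R}
R(\eps)=\inf_{L\ge1}\{\eps\sqrt L+r(L)\}.
\end{equation}
Truncating the memory and bounding the score gives only $\eps L+r(L)$, since each outlier spoils $L$ terms. Table~\ref{tab} lists the three cases.

\begin{table}[ht]
\centering
\caption{Order of $R(\eps)$, and the number $m$ of outliers at which $R(m/n)\asymp n^{-1/2}$.}\label{tab}
\begin{tabular}{llll}
\toprule
Memory & $r(L)$ & $R(\eps)$ & $m$\\
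\midrule
finite & $0$ for large $L$ & $\eps$ & $\sqrt n$\\
exponential & $\rho^L$ & $\eps\sqrt{\log(1/\eps)}$ & $\sqrt{n/\log n}$\\
polynomial & $L^{-v}$, $v>1/2$ & $\eps^{2v/(2v+1)}$ & $n^{1/2-1/(4v)}$\\
\bottomrule
\end{tabular}
\end{table}

The location and scale of $\eta_t$ must be fixed by a bounded function, for otherwise a small mass far away changes the parameter itself. We require $\E u(\eta_t)=0$, where
\[
u(x)=\Big(\frac{2x}{1+x^2},\ \frac{x^2-1}{1+x^2}\Big)^{\T}
\]
is the Cauchy score for location and scale.

\begin{example}\label{ex}
A symmetric law with mass less than $1/2$ at zero satisfies $\E u(\eta_t)=0$ after rescaling, by the intermediate value theorem. This covers the normal, logistic and uniform laws and all Student and symmetric stable laws. Every atomless law satisfies the condition after an affine map \citep{DE}. The shift is then absorbed by adding an unknown multiple of $\sigma$ to $g$, as in \citet{NS}.
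\end{example}

We make three contributions.

\textit{First}, we construct an estimator with error $O\{n^{-1/2}+R(\eps)\}$ (Theorems~\ref{thm.fixed} and \ref{thm.adapt}). In each block of length $L$ we add up quasi-likelihood ratios only until their sum reaches a multiple of $\sqrt L$. This limits the effect of an outlier to $O(\sqrt L)$. Stopping, unlike clipping, preserves martingales, so it needs neither symmetry nor a bias correction.

\textit{Second}, we show that the rate cannot be improved. For each positive $r$ there is one model, with known Gaussian innovations, in which it is a lower bound for all $n$ and all small $\eps$ (Theorem~\ref{thm.lower}). The factor $\sqrt L$ also appears, up to $\sqrt{\log L}$, in a linear autoregression (Theorem~\ref{thm.ar}).

\textit{Last}, for smooth stationary models we obtain asymptotic normality and a Wald test when the number of outliers is of smaller order than in Table~\ref{tab} (Theorem~\ref{thm.clt}). We bound the memory of the five models treated by \citet{WQLT} and of the ARCH($\infty$) model.

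The closest antecedent of the factor $\sqrt L$ is in \citet{QV}. They show that a corrupt fraction $p$ of independent batches, each of $L$ i.i.d.\ draws, costs $p/\sqrt L$. In our setting $p$ corresponds to $\eps L$, but there is a single dependent path, and the adversary must disguise a whole block by changing one observation. We also borrow estimation by pairwise comparisons \citep{BBS,LL}, self-weighting \citep{Ling}, the adaptation method of \citet{Lepski}, and Le Cam's discretized one-step estimator \citep[see][]{Kreiss}.

Section~\ref{sec.method} states the results, Section~\ref{sec.app} treats particular models, and Section~\ref{sec.disc} discusses what remains open. The proofs are in the supplementary material at the end.

{\bf Notations}. $\|\cdot\|$ is the Euclidean or operator norm, $a\wedge b=\min(a,b)$, and $a^\pm$ are the positive and negative parts. The positive constants $c,C$ may change from line to line. On the half-plane of pairs $z=(g,\sigma)$ with $\sigma>0$, $\varrho$ is the hyperbolic distance, with line element $(dg^2+d\sigma^2)^{1/2}/\sigma$. We write $z_t(\theta)=(g_t(\theta),\sigma_t(\theta))=(g(Y_{t-1},\theta),\sigma(Y_{t-1},\theta))$. A superscript $L$, as in $z_t^L(\theta)$, means that $y_{t-j}$ is replaced by zero for all $j>L$.

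\section{Methodology}\label{sec.method}
\subsection{Stopped Quasi-Likelihood with Error Bounds}

The Cauchy quasi-log-likelihood is
\[
\ell(y,z)=\log\frac{\sigma}{\sigma^2+(y-g)^2},\qquad z=(g,\sigma).
\]
Fix an integer $L\le n/2$ and numbers $\Lambda\ge1$, $K\ge2$. Let $w_t^L=1$ if $\theta\mapsto z_t^L(\theta)$ is $\Lambda$-Lipschitz on $\Theta$ with respect to $\varrho$, and $w_t^L=0$ otherwise. For $\theta\ne\theta'$ and $L<t\le n$, put
\[
X_t(\theta,\theta')=w_t^L\,\frac{\ell(y_t,z_t^L(\theta))-\ell(y_t,z_t^L(\theta'))}{\Lambda\|\theta-\theta'\|}.
\]
By Lemma~\ref{lem.cauchy} below, $|X_t|\le1$ whatever the data.

Split $\{L+1,\dots,n\}$ into consecutive blocks of length $L$, the last possibly shorter. In each block, add the $X_t(\theta,\theta')$ in time order, and stop as soon as the partial sum is at least $K\sqrt L$ in absolute value or the block ends. Let $nT(\theta,\theta')$ be the total of these stopped sums, and let $T(\theta,\theta)=0$. Note that $T(\theta,\theta')=-T(\theta',\theta)$. Write $T^*$ for the same statistic computed from $y^*$. With $\cG_n$ a maximal $n^{-1/2}$-separated subset of $\Theta$, the \emph{stopped quasi-likelihood estimator} is
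\begin{equation}\label{eq.est}
\widehat\theta_L\in\arg\max_{\theta\in\cG_n}\ \min_{\theta'\in\cG_n}T^*(\theta,\theta').
\end{equation}

Fix $\kappa\in(0,1/2]$. Given a number $r(L)\ge0$, let $\cE_L$ be the event that the clean series satisfies
\begin{align}
&\frac1n\sum_{t=L+1}^n 1\wedge\varrho\big(z_t^L(\theta_0),z_t(\theta_0)\big)\le r(L),\label{eq.mem}\\
&\frac1n\sum_{t=L+1}^n w_t^L\,\varrho\big(z_t^L(\theta),z_t^L(\theta_0)\big)\ge\kappa\|\theta-\theta_0\|-r(L)\quad\text{for all }\theta\in\Theta.\label{eq.id}
\end{align}
A \emph{memory profile} is a nonincreasing sequence with $0\le r(L)\le C_0L^{-v}$ for some $C_0$ and some $v>1/2$.

\begin{assumption}\label{a.theta}
$\Theta$ is compact, with diameter at most one.
\end{assumption}
\begin{assumption}\label{a.eta}
$\E u(\eta_t)=0$, and both eigenvalues of $\E\{u(\eta_t)u(\eta_t)^\T\}$ are at least $\kappa$.
\end{assumption}
\begin{assumption}\label{a.mem}
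For a memory profile $r$ and some $\alpha\in(0,1)$, $\Pp(\bigcap_{L\le n/2}\cE_L)\ge1-\alpha$.
\end{assumption}

\begin{remark}
The diameter is a choice of units. Given $\E u(\eta_t)=0$, the eigenvalue condition holds for some $\kappa$ unless $\eta_t$ takes only two values. Condition \eqref{eq.mem} measures memory, at the true parameter only. Condition \eqref{eq.id} is a quantitative form of identifiability. Proposition~\ref{prop} derives both from conventional assumptions. Neither stationarity nor mixing is used in the next two theorems.
\end{remark}

\begin{theorem}\label{thm.fixed}
Let Assumptions~\ref{a.theta} and \ref{a.eta} hold. There are $c,C,K_0$, depending only on $(d,\kappa,\Lambda)$, with the following property. Let $K\ge K_0$ and $\zeta\ge1$. On $\cE_L$, outside an event of probability at most $e^{-\zeta}$,
\[
\|\widehat\theta_L-\theta_0\|\le C\big\{\sqrt{\zeta/n}+K\eps\sqrt L+r(L)\big\}
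\]
simultaneously for all $\eps$-contaminations and all $\eps$ such that
\begin{equation}\label{eq.side}
K\eps L+\sqrt L\,r(L)+L(\zeta+\log n)/n\le c.
\end{equation}
\end{theorem}

The window can be selected without knowledge of $\eps$.

\begin{theorem}\label{thm.adapt}
Let Assumptions~\ref{a.theta}--\ref{a.mem} hold and let $\zeta\ge1$. There is an estimator $\widehat\theta$, which uses the model and $(\kappa,\Lambda,r,\zeta)$ but neither $\eps$ nor the law of $\eta_t$, such that with probability at least $1-\alpha-2e^{-\zeta}$,
\[
\|\widehat\theta-\theta_0\|\le C\big\{\sqrt{\zeta/n}+R(\eps)\big\}
\]
for all $\eps\ge0$ and all $\eps$-contaminations. The constant $C$ depends only on $(d,\kappa,\Lambda,C_0,v)$.
\end{theorem}

\subsection{Lower Bounds}

Let $s_0>0$ be the number for which $\E u(s_0Z)=0$ when $Z\sim\cN(0,1)$.

\begin{theorem}\label{thm.lower}
There are numerical constants $\kappa$ and $\Lambda$ for which the following holds. For each $\alpha\in(0,1)$ and each strictly positive memory profile $r$, there exist a model \eqref{eq.model} with $\Theta=[0,1]$ and $\eta_t\sim\cN(0,s_0^2)$, a set $\Theta_0\subset\Theta$, and constants $c,\eps_0>0$ such that:
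\begin{itemize}
\item[(i)] for every $\theta_0\in\Theta_0$, the model has a strictly stationary ergodic solution satisfying Assumptions~\ref{a.theta}--\ref{a.mem} for all $n\ge2$;
\item[(ii)] for every $n\ge2$, every $\eps\le\eps_0$ and every estimator $\widehat\theta$, there are $\theta_0\in\Theta_0$ and an $\eps$-contamination under which
\[
\Pp\big[|\widehat\theta-\theta_0|\ge c\{n^{-1/2}+R(\eps)\}\big]\ge2/5.
\]
\end{itemize}
\end{theorem}

Taking $\alpha+2e^{-\zeta}<2/5$, Theorems~\ref{thm.adapt} and \ref{thm.lower} identify $n^{-1/2}+R(\eps)$ as the minimax rate under Assumptions~\ref{a.theta}--\ref{a.mem}. For positive $r$ we have $R(\eps)/\eps\to\infty$ as $\eps\to0$. Hence, however fast $r$ decays, there is a fixed model in which no estimator has bounded influence, in the sense of a worst-case error $O(n^{-1/2}+\eps)$ over $\Theta_0$.

That model is built for the purpose. The next one is not:
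\begin{equation}\label{eq.ar}
y_t=\mu+\frac1{2L}\sum_{j=1}^Ly_{t-j}+\sigma\eta_t.
\end{equation}
Here $L$ is known, $\{y_t\}$ is the stationary solution, and $\theta=(\mu,\sigma)$ ranges over a small fixed disc $\Theta$ centred at $(0,1/s_0)$. Since $\varrho(z_t^L(\theta),z_t^L(\theta'))=\varrho(\theta,\theta')$, the event $\cE_L$ is sure, with $r(L)=0$ and numerical $\kappa,\Lambda$. Theorem~\ref{thm.fixed} therefore gives the error $O(n^{-1/2}+\eps\sqrt L)$ under \eqref{eq.side}, with constants free of $L$.

\begin{theorem}\label{thm.ar}
There are constants $c,\kappa,L_0>0$ such that the following holds in model \eqref{eq.ar} for $L\ge L_0$, $0<\eps\le c/L$ and $n\ge n_0(L,\eps)$. For every estimator $\widehat\mu$ there are $\theta_0\in\Theta$, an innovation law with a smooth density and all moments satisfying Assumption~\ref{a.eta}, and an $\eps$-contamination under which
\[
\Pp\big(|\widehat\mu-\mu|\ge c\,\eps\sqrt{L/\log L}\big)\ge2/5.
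\]
\end{theorem}

\subsection{Asymptotic Normality and Testing}

We now fix a smooth stationary model. Let $\bJ_t(\theta)=\sigma_t(\theta)^{-1}(\partial g_t/\partial\theta,\ \partial\sigma_t/\partial\theta)$, a $d\times2$ matrix, and let $\bJ_t=\bJ_t(\theta_0)$. Put
\[
r_0(L)=\E\Big\{1\wedge\sup_{\theta\in\Theta}\varrho\big(z_t^L(\theta),z_t(\theta)\big)\Big\}.
\]

\begin{assumption}\label{a.smooth}
$\{y_t\}$ is strictly stationary and ergodic, and $\Theta$ is convex with nonempty interior. Each $z_t^L(\cdot)$ is continuously differentiable for all values of the $L$ lags, and $z_t^L\to z_t$ in $C^1(\Theta)$ a.s.\ as $L\to\infty$.
\end{assumption}
\begin{assumption}\label{a.id}
$z_t(\theta)=z_t(\theta_0)$ a.s.\ only if $\theta=\theta_0$, and $a^\T\bJ_t=0$ a.s.\ only if $a=0$.
\end{assumption}

Assumption~\ref{a.id} follows from Assumptions 6 and 13 of \citet{WQLT}.

\begin{proposition}\label{prop}
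Under Assumptions~\ref{a.theta}, \ref{a.smooth} and \ref{a.id}, there are $\kappa,\Lambda_0>0$ and events $\Omega_n$ with $\Pp(\Omega_n)\to1$ such that
$\Pp(\Omega_n\setminus\cE_L)\le2r_0(L)/r(L)$
for all $\Lambda\ge\Lambda_0$ and $L\le n/2$, where $0/0=0$. In particular, Assumption~\ref{a.mem} holds for large $n$ with any memory profile such that $2\sum_Lr_0(L)/r(L)<\alpha$.
\end{proposition}

Let $\psi:\R\to\R^2$ be bounded and continuously differentiable, with $(1+|x|)\|\psi'(x)\|$ bounded and $\E\psi(\eta_t)=0$. One may always take $\psi=u$. Under symmetry, the first coordinate may be replaced by the logistic score $\tanh(x/2)$. With $\eta_t^L(\theta)=\{y_t-g_t^L(\theta)\}/\sigma_t^L(\theta)$, define
\begin{gather*}
\bs_t(\theta)=w_t^L\bJ_t^L(\theta)\psi(\eta_t^L(\theta)),\qquad
\bB_n(\theta)=\frac1n\sum_{t>L}\bs_t(\theta)\bs_t(\theta)^\T,\\
\bA_n(\theta)=\frac1n\sum_{t>L}w_t^L\bJ_t^L(\theta)\,\psi'(\eta_t^L(\theta))\,(1,\eta_t^L(\theta))\,\bJ_t^L(\theta)^\T.
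\end{gather*}
Let $U_n(\theta)$ be the total of the block sums of $\bs_t(\theta)$, each stopped when its norm reaches $K\sqrt L$. Write $\widehat U,\widehat\bA,\widehat\bB$ for these statistics computed from $y^*$ at $\widehat\theta_L$, and set
\[
\widetilde\theta=\widehat\theta_L+\widehat\bA^{-1}\widehat U/n.
\]
For the limit, put $w_t=\one\{\sup_\Theta\|\bJ_t(\theta)\|\le\Lambda\}$, $\bH=\E\{\psi'(\eta_t)(1,\eta_t)\}$, and
\[
\bA=\E(w_t\bJ_t\bH\bJ_t^\T),\qquad \bB=\E\{w_t\bJ_t\psi(\eta_t)\psi(\eta_t)^\T\bJ_t^\T\}.
\]

\begin{theorem}\label{thm.clt}
Let Assumptions~\ref{a.theta}, \ref{a.eta}, \ref{a.smooth} and \ref{a.id} hold. Suppose that $\Lambda\ge\Lambda_0$ is not an atom of $\sup_\Theta\|\bJ_t(\theta)\|$, and that $\bA$ and $\bB$ are nonsingular. Let at most $m_n$ observations be replaced, and let $K,L\to\infty$ with
\[
\sqrt n\,r_0(L)\to0,\qquad L\log n/n\to0,\qquad m_nK\sqrt{L/n}\to0.
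\]
Then $\widehat\bA\to_p\bA$, $\widehat\bB\to_p\bB$ and
$\sqrt n(\widetilde\theta-\theta_0)\to_d\cN(0,\bA^{-1}\bB\bA^{-\T})$.
Under $H_0:\bQ\theta_0=\mathbf q$, with $\bQ$ of full row rank $k$,
\[
n(\bQ\widetilde\theta-\mathbf q)^\T\big(\bQ\widehat\bA^{-1}\widehat\bB\widehat\bA^{-\T}\bQ^\T\big)^{-1}(\bQ\widetilde\theta-\mathbf q)\to_d\chi^2(k).
\]
\end{theorem}

\begin{remark}
For $\psi=u$, differentiation gives $\bH=\mathbf I-\E\{u(\eta_t)u(\eta_t)^\T\}$, which is positive definite because $\|u\|=1$. Thus $\bA$ and $\bB$ are nonsingular for large $\Lambda$. The limit variance is that of the weighted score without stopping, so stopping costs no asymptotic efficiency. If $r_0$ decays as in a row of Table~\ref{tab}, then $K$ and $L$ can be chosen for any given $m_n$ of smaller order than the last entry of that row. In the last two rows, Theorem~\ref{thm.lower} shows that a larger order rules out uniform root-$n$ consistency under Assumptions~\ref{a.theta}--\ref{a.mem}.
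\end{remark}

\section{Applications}\label{sec.app}

Throughout this section the series is strictly stationary and ergodic, $\Theta$ is convex with nonempty interior, and Assumptions~\ref{a.theta}, \ref{a.eta} and \ref{a.id} hold. We check the rest of Assumption~\ref{a.smooth} and bound $r_0$. Adding an unknown multiple of $\sigma_t$ to $g_t$, as in Example~\ref{ex}, changes these bounds only by a constant factor.

\subsection{DAR and EXPAR Models}

The DAR model has $g_t=\phi_0+\sum_{i\le p}\phi_iy_{t-i}$ and $\sigma_t^2=\alpha_0+\sum_{j\le q}\alpha_jy_{t-j}^2$, with $\alpha_0>0$ and $\alpha_j\ge0$. The EXPAR model has $g_t=\sum_{i\le p}\{\phi_i+\varphi_i\exp(-\delta y_{t-1}^2)\}y_{t-i}$, and we give it an unknown constant scale. Both are smooth in $\theta$ and have $r_0(L)=0$ for large $L$. The error is of order $n^{-1/2}+\eps$, and the Wald test withstands $o(\sqrt n)$ outliers. No moment is needed.

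\subsection{GARCH, ARMA-GARCH and DTARMACH Models}

With $e_t=y_t-g_t$, the ARMA-GARCH recursions are
\[
g_t=\phi_0+\sum_i\phi_iy_{t-i}+\sum_j\varphi_je_{t-j},\qquad
\sigma_t^2=\alpha_0+\sum_k\alpha_ke_{t-k}^2+\sum_l\beta_l\sigma_{t-l}^2,
\]
and GARCH is the case $g_t=0$. Suppose that on $\Theta$ we have $\alpha_0>0$, $\alpha_k,\beta_l\ge0$, $\sum_l\beta_l<1$, and $1+\sum_j\varphi_jz^j\ne0$ for $|z|\le1$. In the double threshold (DTARMACH) model, the coefficients depend on regimes determined by lagged observations. There we take the thresholds and delays as known, and require $\sum_j\max|\varphi_j|<1$ and $\sum_l\max\beta_l<1$, the maxima being over regimes. In all cases suppose $\E|y_t|^\iota<\infty$ for some $\iota\in(0,1]$.

When either recursion is unrolled, the coefficient at lag $j$ and its gradient are $O(\rho^j)$ uniformly on $\Theta$, for some $\rho\in(0,1)$. Truncation at $L$ alters only terms at lags beyond $L-O(1)$. Put $\Xi_t=\sum_{j\ge1}\rho^{j/8}(1+|y_{t-j}|)$. For $k\ge1$, the $C^1$ norm of $e_{t-k}$ is then at most $C\rho^{-k/4}\Xi_t$, and truncation changes $e_{t-k}$ by at most $C\rho^{L/8-k/4}\Xi_t$ in that norm. Summing over $k$ gives
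\[
\|g_t^L-g_t\|_{C^1}+\|(\sigma_t^L)^2-\sigma_t^2\|_{C^1}\le C\rho^{L/8}\Xi_t^2.
\]
The scales are bounded away from zero and $\E\Xi_t^\iota<\infty$. Hence Assumption~\ref{a.smooth} holds and $r_0(L)=O(\rho^{\iota L/16})$. The error is at most of order $n^{-1/2}+\eps\sqrt{\log(1/\eps)}$ for small $\eps$, and the Wald test withstands $o(\sqrt{n/\log n})$ outliers.

\subsection{ARCH($\infty$) Model}

Let $g_t=0$ and $\sigma_t^2=b_0(\theta)+\sum_{j\ge1}b_j(\theta)y_{t-j}^2$, with $b_0>0$ and $b_j\ge0$ continuously differentiable. Suppose that $\|b_j\|_{C^1}=O(j^{-1-v})$ for some $v>1/2$, and that $\E y_t^2<\infty$. The series converges a.s.\ in $C^1$ and $r_0(L)=O(L^{-v})$. For a given sequence $\eps\to0$, take $L\asymp\eps^{-2/(2v+1)}\wedge n^{1/(2v)}$. Theorem~\ref{thm.fixed} and Proposition~\ref{prop} give $\widehat\theta_L-\theta_0=O_p(n^{-1/2}+\eps^{2v/(2v+1)})$.

\section{Conclusion and Discussion}\label{sec.disc}

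In the class of models considered here, an outlier that is remembered for $L$ periods can do the damage of about $\sqrt L$ outliers in an i.i.d.\ sample, and blockwise stopping ensures that it does no more.

The rate is sharp for the class, and a particular model may be easier. For a fixed ARMA-GARCH model we have proved only the upper bound, and we do not claim that the factor $\sqrt{\log(1/\eps)}$ is needed there. In model \eqref{eq.ar} our bounds differ by $\sqrt{\log L}$. Finally, \eqref{eq.est} compares $O(n^d)$ pairs of parameters and its tuning uses the constants of the class. We have made no numerical study, and a practical implementation remains to be developed.

\section*{Supplementary Materials}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Two Lemmas}

The first lemma rests on the M\"obius invariance of the Cauchy family \citep{McC}.

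\begin{lemma}\label{lem.cauchy}
For each $y$, the map $z\mapsto\ell(y,z)$ is $1$-Lipschitz with respect to $\varrho$, and $z\mapsto u((y-g)/\sigma)$ is $2$-Lipschitz. Let $y=g_0+\sigma_0\eta$, where $\eta$ satisfies Assumption~\ref{a.eta}, and let $z_0=(g_0,\sigma_0)$. If $D=\varrho(z,z')\le\Lambda$ and $\beta=1\wedge\varrho(z,z_0)$, then
\[
\E\{\ell(y,z)-\ell(y,z')\}\ge c_0D^2-3\beta D,\qquad c_0=\kappa e^{-2\Lambda}/2.
\]
\end{lemma}

\begin{proof}
Put $x=(y-g)/\sigma$. In the orthonormal frame $(\sigma\partial_g,\sigma\partial_\sigma)$, the gradient of $\ell$ is the unit vector $u(x)$. Moreover $u(x)=(\sin\vartheta,-\cos\vartheta)^\T$ with $\vartheta=2\arctan x$, and the gradient of $\vartheta$ has norm $2(1+x^2)^{-1/2}\le2$. This proves the Lipschitz claims, and shows that $\|u(x)-u(\eta)\|\le2\beta$.

Let $\mathbf e$ be the initial unit direction of the geodesic from $z$ to $z'$, and let $a=\mathbf e^\T u(x)$. Then
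\[
\ell(y,z)-\ell(y,z')=\log(\cosh D-a\sinh D).
\]
Indeed, both sides are invariant under real M\"obius maps applied to $(y,z,z')$, and for $z=(0,1)$, $z'=(0,e^D)$ both equal $\log\{(e^D+x^2e^{-D})/(1+x^2)\}$.

As a function of $D$, the right side has derivative $-a$ at zero. Its second derivative is $(1-a^2)(\cosh D-a\sinh D)^{-2}\ge(1-a^2)e^{-2D}$. It is therefore at least $-aD+(1-a^2)D^2e^{-2D}/2$. Finally, $|\E a|\le2\beta$, $\E(1-a^2)\ge\kappa-4\beta$ and $De^{-2D}\le1/2$.
\end{proof}

For two laws on $\R^n$, let $\bar d_n$ be the infimum, over all couplings, of the expected number of coordinates that differ. This is Ornstein's distance without normalization; it satisfies the triangle inequality.

\begin{lemma}\label{lem.two}
Suppose that two laws of the clean sample have parameters at distance $2\delta$, and that $\bar d_n<\eps n/10$. Then every estimator errs by at least $\delta$ with probability at least $2/5$, under one of the two laws and some $\eps$-contamination.
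\end{lemma}

\begin{proof}
Take a coupling $(y,y')$ with at most $\eps n/10$ expected disagreements. Under the second law, report $y'$. Under the first, draw $y'$ given $y$ and report it if it is an $\eps$-contamination of $y$; otherwise report $y$. By Markov's inequality the two reports agree with probability at least $9/10$. The two error probabilities thus sum to at least $9/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.fixed}}

Choose $\theta_*\in\cG_n$ within $n^{-1/2}$ of $\theta_0$. Put $b=K\sqrt L$ and $\omega=\sqrt{\zeta/n}+r(L)$. There are at most $n/L$ blocks. In Steps 1--3 the data are clean. We consider $\theta\in\cG_n\setminus\{\theta_*\}$ and write $\Delta=\|\theta-\theta_*\|$, $X_t=X_t(\theta_*,\theta)$ and $\mu_t=\E(X_t\mid\cF_{t-1})$.

\emph{Step 1: the drift.} Define
\[
D_t=w_t^L\varrho(z_t^L(\theta_*),z_t^L(\theta)),\qquad
\beta_t=w_t^L\{1\wedge\varrho(z_t^L(\theta_*),z_t(\theta_0))\},\qquad
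a_t=\frac{c_0D_t^2}{\Lambda\Delta}.
\]
Since $D_t\le\Lambda\Delta\le\Lambda$ and $c_0\Lambda\le1$, Lemma~\ref{lem.cauchy} gives
\begin{equation}\label{eq.drift}
\mu_t\ge a_t-3\beta_t,\qquad 0\le a_t\le\Delta.
\end{equation}
On $\cE_L$, the triangle inequality gives $n^{-1}\sum\beta_t\le\Lambda\omega$ and $n^{-1}\sum D_t\ge\kappa\Delta-(\Lambda+1)\omega$. Put $c_1=c_0\kappa^2/(4\Lambda)$. Then
\begin{equation}\label{eq.suma}
n^{-1}\textstyle\sum_ta_t\ge c_1\Delta-C\omega.
\end{equation}
This follows from the Cauchy--Schwarz inequality if $\kappa\Delta\ge2(\Lambda+1)\omega$, and is trivial otherwise.

\emph{Step 2: stopping retains the drift.} For block $j$, let $A_j$ and $B_j$ be the sums of $a_t$ and $\beta_t$ over the whole block. Let $P_j$ be the sum of $\mu_t$ up to the stopping time. Call the block \emph{bad} if some partial sum of $X_t-\mu_t$ within it exceeds $b/2$ in absolute value. We claim that
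\begin{equation}\label{eq.block}
P_j\ge(A_j\wedge b/2)\,\one\{\text{block $j$ is not bad}\}-6B_j.
\end{equation}
By \eqref{eq.drift}, $P_j\ge-3B_j$ always, which settles bad blocks. In any other block there are three cases. If the whole block is used, then $P_j\ge A_j-3B_j$. If the sum stops at or above $b$, then $P_j\ge b/2$. If it stops at or below $-b$, then $-3B_j\le P_j\le-b/2$, so $3B_j\ge b/2$ and $P_j\ge b/2-6B_j$. This proves \eqref{eq.block}.

Put $h=\Delta\wedge\{b/(2L)\}$. As $A_j\le L\Delta$, we have $A_jh/\Delta\le Lh\le b/2$, and hence $A_jh/\Delta\le A_j\wedge b/2$. Let $N_\theta$ be the number of bad blocks. By \eqref{eq.suma} and \eqref{eq.block}, on $\cE_L$,
\begin{equation}\label{eq.P}
n^{-1}\textstyle\sum_jP_j\ge h(c_1-LN_\theta/n)-C\omega.
\end{equation}

\emph{Step 3: fluctuations.} By Doob's inequality, a block is bad with conditional probability at most $4/K^2$ given its past. Choose $K_0\ge2$ with $4/K_0^2\le c_1/4$. The Azuma--Hoeffding inequality gives
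\[
\Pp(LN_\theta/n>c_1/2)\le\exp\{-c_1^2n/(8L)\}.
\]
Since $|\cG_n|\le(3\sqrt n)^d$, the sum of these probabilities over $\theta$ is at most $e^{-\zeta}/2$ under \eqref{eq.side}.

Next, $M_\theta=nT(\theta_*,\theta)-\sum_jP_j$ is a sum of martingale differences, because the event that the block of $t$ has not stopped before $t$ belongs to $\cF_{t-1}$. Each difference lies in a predictable interval of length two. Let $k=\lceil\sqrt n\Delta\rceil$. Then
\[
\Pp\Big[M_\theta<-\sqrt{2n\{\zeta+\log(4\cdot3^dk^{d+2})\}}\Big]\le\frac{e^{-\zeta}}{4\cdot3^dk^{d+2}}.
\]
At most $(3k)^d$ grid points share a value of $k$, so these probabilities also sum to at most $e^{-\zeta}/2$. Outside the exceptional events,
\[
M_\theta/n\ge-C\sqrt{\zeta/n}-C\sqrt{(\log k)/n}\ge-c_1h/4-C'\omega.
\]
For the last inequality, use $C\sqrt{\log k}\le c_1(k-1)/4+C''$ when $h=\Delta$. Otherwise $h\ge L^{-1/2}$, and \eqref{eq.side} applies. Together with \eqref{eq.P}, we obtain
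\begin{equation}\label{eq.T}
T(\theta_*,\theta)\ge(c_1/4)\big(\|\theta-\theta_*\|\wedge L^{-1/2}\big)-C\omega\quad\text{for all }\theta\in\cG_n.
\end{equation}

\emph{Step 4: contamination.} Replacing $y_s$ changes $X_t$ only for $s\le t\le s+L$, and so affects at most two blocks. For any data, a stopped sum is at most $b+1\le2b$ in absolute value. Thus $|T^*-T|\le8\eps b$ for all pairs of parameters.

Hence \eqref{eq.T} holds for $T^*$, with $B=C\omega+8\eps b$ in place of $C\omega$. In particular $\min_\theta T^*(\theta_*,\theta)\ge-B$. By \eqref{eq.est}, $T^*(\widehat\theta_L,\theta_*)\ge-B$, and by antisymmetry $T^*(\theta_*,\widehat\theta_L)\le B$. It follows that
$\|\widehat\theta_L-\theta_*\|\wedge L^{-1/2}\le8B/c_1$.
Under \eqref{eq.side}, $8B/c_1<L^{-1/2}$. Therefore $\|\widehat\theta_L-\theta_0\|\le8B/c_1+n^{-1/2}$.\qed

\subsection{Proof of Theorem~\ref{thm.adapt}}

Take $K=K_0$ and a small constant $\bar\omega$. As $\Theta$ is bounded, we may assume that $n$ is large and $\sqrt{\zeta/n}\le\bar\omega$. Let $\omega_j=2^j\sqrt{\zeta/n}$ for $0\le j\le J$, where $J$ is the last index with $\omega_J\le\bar\omega$. Let $L_j$ be the smallest $L$ with $r(L)\le\omega_j$. Then $L_j\le C\omega_j^{-1/v}$, so both $\omega_j\sqrt{L_j}\le C\bar\omega^{1-1/(2v)}$ and $L_j\log n/n\le Cn^{1/(2v)-1}\log n$ are small.

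Apply Theorem~\ref{thm.fixed} to each $L_j$, with $\zeta+j\le n\omega_j^2$ in place of $\zeta$. If $\eps\sqrt{L_j}\le\omega_j$, then \eqref{eq.side} holds. So with probability at least $1-\alpha-2e^{-\zeta}$,
\[
\|\widehat\theta_{L_j}-\theta_0\|\le C_1\omega_j\quad\text{whenever }\eps\sqrt{L_j}\le\omega_j.
\]
This proviso is met if $\omega_j\ge R(\eps)$. That is clear for $\eps=0$. For $\eps>0$, a minimizer $L$ in \eqref{eq.R} has $r(L)\le\omega_j$, so $L_j\le L$ and $\eps\sqrt{L_j}\le R(\eps)$.

Let $\mathcal B_j$ be the set of points of $\Theta$ within $C_1\omega_j$ of $\widehat\theta_{L_j}$. Choose $\widehat\theta$ in $\bigcap_{i=j}^J\mathcal B_i$, for the smallest $j$ that makes this set nonempty. If $R(\eps)>\omega_J$, then $R(\eps)>\bar\omega/2$ and the bound is trivial. Otherwise let $j_*$ be the first index with $\omega_{j_*}\ge R(\eps)$. Then $\theta_0\in\mathcal B_i$ for all $i\ge j_*$, and so $\widehat\theta\in\mathcal B_{j_*}$. The error is at most $2C_1\omega_{j_*}\le2C_1\max\{\omega_0,2R(\eps)\}$.\qed

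\subsection{Proof of Theorem~\ref{thm.lower}}

The idea is to let one rare observation encode the sufficient statistic of the block that follows it. By replacing that observation, the adversary conceals a shift of the whole block. Write $\eta_t=s_0Z_t$ and $\tau_t=s_0\sigma_t$, so that $y_t=g_t+\tau_tZ_t$. In this proof, unnumbered constants are numerical.

\emph{Step 1: one scale.} Let $\delta>0$, $A\ge1$ and an integer $L$ be such that $\delta\sqrt L$ and $q=A/L$ are small. Put $N=2L$, let $f_\pm$ be the density of $\cN(\pm N\delta,N)$, and define
\[
\gamma=\int(f_+-f_-)^+\asymp\delta\sqrt L,\qquad p=\frac{\gamma}{1+\gamma}.
\]
Choose intervals $I\subset[1,2]$ and $J\subset[-2,-1]$ with standard normal probabilities $q$ and $p(1-q)$. Their lengths are at most $Cq$ and $Cp$. Choose a measurable map $V$ on $J$ that sends the law of $Z$ given $Z\in J$ to the density $(f_+-f_-)^+/\gamma$. This density lives on $(0,\infty)$ and has mean $N\delta/\gamma\le C\sqrt L$.

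Put $x_t=y_t-2\delta$, and call $s$ a \emph{marker} if $x_s\in I$. The \emph{age} of $t$ is $a=\inf\{j\ge1:x_{t-j}\in I\}$. If $2\le a\le L$, call $x_{t-a+1}$ the \emph{key}, and let $S$ be the sum of the $i=a-2$ values of $x$ strictly between the key and time $t$. For each sign, define
\[
x_t=\begin{cases}
Z_t,&a=1\text{ or }a>L\quad(\textit{idle}),\\[2pt]
\pm\delta+Z_t,&2\le a\le L,\ \text{key}\notin J\quad(\textit{ordinary}),\\[2pt]
\dfrac{\mp V(\text{key})-S}{N-i}+\Big(1-\dfrac1{N-i}\Big)^{1/2}Z_t,&2\le a\le L,\ \text{key}\in J\quad(\textit{steered}).
\end{cases}
\]
These dynamics depend on the last $L$ observations only. They have $\tau_t^2\in[1/2,1]$, so all conditional densities are at most one. The steered rule is the conditional law of the next of $N$ i.i.d.\ normal variables with unit variance, given the preceding ones and given that the total is $\mp V$. That law does not depend on their common mean.

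\emph{Step 2: the coupling.} The process restarts after each marker. A cycle can be generated as follows. Draw a standard normal key, then $L-1$ ordinary or steered values, then independent standard normal values. Cut this sequence just after its first entry in $I$. The cycle length has finite mean.

Given that the key is not in $I$, steering has probability $p$. Before the cut, the $L-1$ values are thus the first coordinates of a normal sample conditioned on its total, where the total has density
\[
(1-p)f_\pm+p\,\frac{(f_\mp-f_\pm)^+}{\gamma}=\frac{\max(f_+,f_-)}{1+\gamma}.
\]
This is the same for both signs.

Couple the two cycles as follows. With probability $q$, both consist of the same key in $I$. Otherwise use the same values after the key, and draw the two steering indicators from their conditional laws given those values. In an ordinary cycle the key is independent of the later values, and its law does not depend on the sign. So we may use the same key when both cycles are ordinary. In the remaining case, draw each key from its conditional law. The two cycles have equal length and differ at most in the key, which happens with probability at most $2p$.

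The stationary renewal concatenation of independent such pairs gives stationary ergodic solutions $y^+$ and $y^-$. Markers have frequency at most $|I|\le Cq$. Therefore
\begin{equation}\label{eq.cost}
\Pp(y_t^+\ne y_t^-)\le Cqp\le CA\delta/\sqrt L.
\end{equation}

We need three more estimates. Before the cut, the first $L$ values of a cycle are within $p+\delta\sqrt L$ in total variation of i.i.d.\ standard normal ones. A cycle that outlasts them continues for a mean time $1/q$. Hence, under either sign,
\begin{equation}\label{eq.idle}
\Pp(t\text{ is idle})\le C(q+e^{-A}+\delta\sqrt L).
\end{equation}
Under \emph{any} law with conditional densities at most one, a union bound over the age gives
\begin{equation}\label{eq.steer}
\Pp(t\text{ is steered})\le L|I||J|\le CA\delta\sqrt L.
\end{equation}
Lastly, the distance $\varrho$ between $z_t$ and its idle value is at most $C\xi_t$, where
\[
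\xi_t=\delta+\one\{t\text{ is steered}\}(V+|S|+1)/L.
\]
Before the cut, $\E(|S|\mid V)\le V+\sqrt N$. Summing over the age gives, under either sign,
\begin{equation}\label{eq.xi}
\E\xi_t\le\delta+CLqp/\sqrt L\le CA\delta.
\end{equation}

\emph{Step 3: the model.} We shall choose $A$, then $H$, then $k_0$, each sufficiently large. For $k\ge k_0$, let $\delta_k=4^{-k}$ and $L_k=\max\{L:r(L)\ge H\delta_k\}$. Since $r$ is positive, $L_k\to\infty$. Since $L_k\le\{C_0/(H\delta_k)\}^{1/v}$ and $v>1/2$, we have $\sum_k\delta_k\sqrt{L_k}<\infty$. So Step 1 applies at every scale $(\delta_k,L_k)$ with $k\ge k_0$.

At $\theta=3\delta_k$ and $\theta=\delta_k$, let $(g,\tau)$ be given by the dynamics of scale $k$ with signs $+$ and $-$, respectively. At these points, $g=\theta$ in the ordinary state and $g=2\delta_k$ in the idle state. For $\theta=0$ and $\theta\ge4\delta_{k_0}$, put $(g,\tau)=(\theta,1)$. Interpolate $(g,\tau)$ linearly in $\theta$ on the intervals $[\delta_k,3\delta_k]$ and on the \emph{gaps} $[3\delta_k,4\delta_k]$. Let
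\[
\Theta_0=\{\delta_k,3\delta_k:k\ge k_0\}\cup[1/2,1].
\]
Assumptions~\ref{a.theta} and \ref{a.eta} hold for small numerical $\kappa$.

\emph{Step 4: Assumption~\ref{a.mem}.} Let $\theta_0\in\{\delta_k,3\delta_k\}$. The padding value $y=0$ is not a marker at any scale. So a window of length $L$ sees, at each scale $j$, either the true state or the idle state. It sees the true state if $L\ge L_j$.

The left side of \eqref{eq.mem} therefore vanishes for $L\ge L_k$. For all $L<L_k$ it is at most $Cn^{-1}\sum_{t=1}^n\xi_t$. By \eqref{eq.xi} and Markov's inequality, this is at most $CA\delta_k/\alpha\le H\delta_k\le r(L)$ with probability at least $1-\alpha/2$, once $H$ is large.

Call $t$ \emph{good} if it is ordinary at scale $k$ and is steered at no scale. By \eqref{eq.idle} and \eqref{eq.steer}, this fails with probability at most
\[
C\Big(e^{-A}+A/L_k+A\sum_{j\ge k_0}\delta_j\sqrt{L_j}\Big)\le\alpha/4
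\]
for suitable $A$ and $k_0$. So with probability at least $1-\alpha/2$, there are at least $n/4$ good times in $(n/2,n]$.

At a good time, for every $L$, we have $\tau_t^L\equiv1$, and $g_t^L(\cdot)$ is continuous and nondecreasing. Its slope is $0$ or $1$ on each $[\delta_j,3\delta_j]$, lies in $[1,6]$ on each gap, and is $1$ beyond $4\delta_{k_0}$. Thus $w_t^L=1$ for $\Lambda=\max(1,6s_0)$. The slope on $[\delta_k,3\delta_k]$ is $1$ if $L\ge L_k$. Moving away from $\theta_0$, one enters any other interval $[\delta_j,3\delta_j]$ only after crossing an adjacent gap at least one eighth as long. Consequently
\[
|g_t^L(\theta)-g_t^L(\theta_0)|\ge|\theta-\theta_0|/9-2\delta_k\one\{L<L_k\}.
\]
On this bounded range, $\varrho$ is comparable to the difference of locations. This gives \eqref{eq.id} for all $L\le n/2$, with a numerical $\kappa$, once $H$ is large.

For $\theta_0\in[1/2,1]$ the data are i.i.d.\ and \eqref{eq.mem} is trivial. The argument for \eqref{eq.id} is the same, a time being good if it is steered at no scale. This proves (i).

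\emph{Step 5: the bound.} Let $c_2\le1/(2H)$ be small. For small $\eps>0$, choose $k\ge k_0$ with $c_2R(\eps)/4<\delta_k\le c_2R(\eps)$. Then $r(L_k+1)<H\delta_k\le R(\eps)/2$. By \eqref{eq.R}, $R(\eps)\le2\eps\sqrt{L_k+1}$, and so $\delta_k\le3c_2\eps\sqrt{L_k}$. By \eqref{eq.cost}, the laws at $\delta_k$ and $3\delta_k$ satisfy $\bar d_n\le CAc_2\eps n<\eps n/10$ if $c_2$ is small enough. Lemma~\ref{lem.two} yields an error of at least $c_2R(\eps)/4$.

The clean laws at $1/2$ and $1/2+1/(5\sqrt n)$ are within $1/10$ in total variation. This yields an error of at least $1/(10\sqrt n)$, also with probability at least $2/5$. Taking the larger of the two bounds proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm.ar}}

\emph{Step 1: two mixing laws.} We use a Fourier construction familiar from lower bounds in deconvolution. Let $\phi$ be the standard normal density. Let $Q$ be a real, even Schwartz function whose Fourier transform equals one on $[-1,1]$, and put $Q_M(x)=MQ(Mx)$. For a small constant $c_3$, define
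\[
M=2\sqrt{\log L},\qquad a=c_3\eps/M,\qquad \nu(x)=Q_M(x-a)-Q_M(x+a).
\]
Then $\gamma:=\int\nu^+=\int\nu^-\le CaM=Cc_3\eps$. With $\delta_x$ the unit mass at $x$, let
\[
G_+=\frac{\delta_a+\nu^-}{1+\gamma},\qquad G_-=\frac{\delta_{-a}+\nu^+}{1+\gamma}.
\]
We have $(1+\gamma)(G_+-G_-)*\phi=(\delta_a-\delta_{-a})*\chi$, where $\chi=\phi-\phi*Q_M$. The Fourier transform $e^{-s^2/2}\{1-\widehat Q(s/M)\}$ of $\chi$ vanishes for $|s|\le M$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
$\int(1+|x|)|\chi'|\le C\|(1+x^2)\chi'\|_2\le Ce^{-M^2/4}=C/L$. Hence
\begin{equation}\label{eq.close}
\int(1+|x|)\,|G_+*\phi-G_-*\phi|\le Ca/L.
\end{equation}

Let $W_t\sim G_\pm$ and $Z_t\sim\cN(0,1)$ be independent i.i.d.\ sequences, and put $U_t=2\sqrt L(W_t\mp a)$. Let $y^\pm$ be the stationary solution of
\[
y_t=\pm a\sqrt L+\frac1{2L}\sum_{j=1}^Ly_{t-j}+Z_t+U_t.
\]
The series $x_t=y_t-U_t$ differs from $y_t$ with probability at most $\gamma$. For both signs it satisfies
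\begin{equation}\label{eq.x}
x_t=\frac1{2L}\sum_{j=1}^Lx_{t-j}+b_t+Z_t,\qquad b_t=\frac1{\sqrt L}\sum_{j=1}^LW_{t-j}.
\end{equation}

\emph{Step 2: repairing a discrepancy.} Consider two solutions $x,x'$ of \eqref{eq.x} after time $t_0$, with given pasts and given inputs $b,b'$. Couple their conditional normal laws maximally at each step, and let $m_t$ be the difference of the conditional means. They disagree with conditional probability at most $|m_t|$. The residual densities lie on opposite half-lines, so $x_t-x_t'$ has constant sign, and its conditional mean absolute value is $|m_t|$.

Put $D=\sum_{t_0<t\le n}\E|m_t|$ and $D_0=\sum_{t_0-L<t\le t_0}|x_t-x_t'|$. By \eqref{eq.x}, $D\le(D+D_0)/2+\sum_{t>t_0}|b_t-b_t'|$. The expected number of disagreements after $t_0$ is therefore at most
\begin{equation}\label{eq.repair}
D_0+2\textstyle\sum_{t>t_0}|b_t-b_t'|.
\end{equation}
In particular, starting \eqref{eq.x} from $x_t=W_t=0$ for $t\le0$ changes its law by an amount in $\bar d_n$ that is bounded in $n$.

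\emph{Step 3: exchanging the $W_s$.} From that start, change the law of $W_s$ from $G_+$ to $G_-$ for $s=1,\dots,n$ in turn. The path depends on $(W_s,Z_{s+1},\dots,Z_{s+L})$ only through the vector $(Z_{s+j}+W_s/\sqrt L)_{j\le L}$. Its coordinate $\xi$ along $(1,\dots,1)/\sqrt L$ has density $G_\pm*\phi$. Its orthogonal part is independent of $\xi$ and has the same law for both signs.

Couple $\xi$ and $\xi'$ maximally, and keep the orthogonal part, the other $W_t$ and the earlier $Z_t$ equal. If $\xi=\xi'$, the paths can be taken equal. Otherwise, \eqref{eq.x} gives $|x_t-x_t'|\le2|\xi-\xi'|/\sqrt L$ for $s<t\le s+L$, and we apply \eqref{eq.repair} with $t_0=s+L$. By \eqref{eq.close}, one exchange costs at most
\[
L\,\Pp(\xi\ne\xi')+2\sqrt L\,\E|\xi-\xi'|\le Ca.
\]
By the triangle inequality, the laws of $y^+$ and $y^-$ satisfy $\bar d_n\le(2\gamma+Ca)n+O(1)$. This is less than $\eps n/10$ for small $c_3$ and large $n$.

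\emph{Step 4: normalization.} The law of $Z_t+U_t$ is a mixture that gives weight at least $1-\gamma$ to $\cN(0,1)$. Let $z_0=(0,1/s_0)$. For $D=\varrho(z,z_0)\le1$, Lemma~\ref{lem.cauchy} gives
\[
\E\{\ell(Z_t+U_t,z_0)-\ell(Z_t+U_t,z)\}\ge cD^2-\gamma D.
\]
So the left side has a local minimum $(m_\pm,\sigma_\pm)$ within $C\gamma$ of $z_0$. Its gradient vanishes there, which means that $\eta_t=(Z_t+U_t-m_\pm)/\sigma_\pm$ satisfies $\E u(\eta_t)=0$. The matrix in Assumption~\ref{a.eta} is within $C\gamma$ of its Gaussian value, and $\eta_t$ has a smooth density and all moments.

Thus $y^\pm$ follows \eqref{eq.ar} with $\mu_\pm=\pm a\sqrt L+m_\pm$, and $(\mu_\pm,\sigma_\pm)\in\Theta$ because $\eps\le c/L$. As $|m_\pm|\le CaM$, we have $\mu_+-\mu_-\ge a\sqrt L$ for $L\ge L_0$. Lemma~\ref{lem.two} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop}}

As $\Theta$ is convex, the Lipschitz constant of $z_t^L$ is $\sup_\Theta\|\bJ_t^L(\theta)\|$. By Assumption~\ref{a.smooth}, its supremum $\lambda_t$ over $L$ is a.s.\ finite.

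For $\theta\ne\theta_0$, put $f_t(\theta)=1\wedge\{\varrho(z_t(\theta),z_t(\theta_0))/\|\theta-\theta_0\|\}$. This function extends continuously to the compact closure of the set of pairs $(\theta,(\theta-\theta_0)/\|\theta-\theta_0\|)$, with value $1\wedge\|\bJ_t^\T a\|$ at $(\theta_0,a)$. Its mean is continuous, and positive by Assumption~\ref{a.id}. So the mean is at least $4\kappa$ for some $\kappa>0$. Choose $\Lambda_0\ge1$ with $\Pp(\lambda_t>\Lambda_0)\le\kappa$. By the ergodic theorem for random continuous functions on a compact set, the event
\[
\Omega_n=\Big\{\inf_{\theta\ne\theta_0}\frac1n\sum_{n/2<t\le n}\one\{\lambda_t\le\Lambda_0\}f_t(\theta)\ge\kappa\Big\}
\]
has probability tending to one.

Let $\beta_t^L=1\wedge\sup_\Theta\varrho(z_t^L,z_t)$. Since $\|\theta-\theta_0\|\le1$, the triangle inequality gives
\[
w_t^L\varrho(z_t^L(\theta),z_t^L(\theta_0))\ge\one\{\lambda_t\le\Lambda_0\}f_t(\theta)\|\theta-\theta_0\|-2\beta_t^L.
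\]
Hence $\cE_L$ holds on $\Omega_n$ whenever $2n^{-1}\sum_{t>L}\beta_t^L\le r(L)$. Markov's inequality finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm.clt}}

Apply Proposition~\ref{prop} and Theorem~\ref{thm.fixed} with $r(L)=n^{-1/2}$ and $\eps=m_n/n$. They give $\widehat\theta_L-\theta_0=O_p(n^{-1/2})$. The summands of $U_n$, $\bA_n$ and $\bB_n$ are bounded. So, uniformly in $\theta$, contamination changes $U_n$ by $O(m_nK\sqrt L)=o(\sqrt n)$, and changes $\bA_n$ and $\bB_n$ by $O(m_nL/n)=o(1)$. A ball of radius $C/\sqrt n$ contains a bounded number of points of $\cG_n$. It therefore suffices to study the clean statistics along deterministic sequences $\theta_n=\theta_0+h_n/\sqrt n$ in $\Theta$, with $h_n$ bounded.

Let $\bs_t^0=w_t\bJ_t\psi(\eta_t)$, a bounded stationary ergodic martingale difference sequence. By Assumption~\ref{a.smooth} and the choice of $\Lambda$, we have $w_t^L\to w_t$ and $\bs_t(\theta_n)\to\bs_t^0$ a.s. The summands of $\bA_n(\theta_n)$ converge in the same way. Stationarity, bounded convergence and the ergodic theorem give $\bA_n(\theta_n)\to_p\bA$ and $\bB_n(\theta_n)\to_p\bB$.

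Put $\Psi_t(z)=\E\{\psi((y_t-g)/\sigma)\mid\cF_{t-1}\}$. This function is bounded, is Lipschitz for $\varrho$ with a nonrandom constant, and vanishes at $z_t(\theta_0)$. The derivative of $\theta\mapsto\Psi_t(z_t(\theta))$ at $\theta_0$ is $-\bH\bJ_t^\T$. Now
\[
\mu_t:=\E\{\bs_t(\theta_n)\mid\cF_{t-1}\}=w_t^L\bJ_t^L(\theta_n)\Psi_t(z_t^L(\theta_n)).
\]
With $\beta_t^L$ as in the previous proof, $\|\mu_t\|\le C(n^{-1/2}+\beta_t^L)$, and $\sqrt n\,\E\beta_t^L\to0$. So $\sqrt n\mu_t$ is uniformly integrable, and
\begin{equation}\label{eq.mu}
\E\big\|\sqrt n\,\mu_t+w_t\bJ_t\bH\bJ_t^\T h_n\big\|\to0.
\end{equation}

Let $I_t$ indicate that the block of $t$ has not stopped before $t$; it is $\cF_{t-1}$-measurable. A block stops early only if its martingale part or $\sum\|\mu_t\|$ reaches $K\sqrt L/2$. The inequalities of Doob and Markov give
\[
\max_t\Pp(I_t=0)\le C/K^2+C\sqrt{L/n}/K\to0.
\]
The martingale differences $I_t\{\bs_t(\theta_n)-\mu_t\}-\bs_t^0$ thus tend to zero in mean square, uniformly in $t$. By orthogonality, \eqref{eq.mu} and the ergodic theorem,
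\[
n^{-1/2}U_n(\theta_n)=n^{-1/2}\sum_{t>L}I_t\bs_t(\theta_n)=n^{-1/2}\sum_{t=1}^n\bs_t^0-\bA h_n+o_p(1).
\]
It follows that $\sqrt n(\widetilde\theta-\theta_0)=\bA^{-1}n^{-1/2}\sum_{t=1}^n\bs_t^0+o_p(1)$. The martingale central limit theorem and Slutsky's lemma give both limits.\qed

\end{document}
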